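# Samples Are Optimal Programs for Covariant Quantum Tasks in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal quantum emulator of Marvian and Lloyd represents a transformation on a $d$-dimensional subspace of a $D$-dimensional space by sample states. We ask whether a programmer who knows the transformation exactly can find a shorter encoding. Consider any basis-independent task whose success can be checked with $k$ queries to the underlying isometry. We prove that an arbitrary $m$-qubit program for the task can be replaced by at most $(1+o(1))\,m/\log D$ samples, in general entangled, with a loss $\delta$ in success probability, provided that $k$, $d$, $m$ and $1/\delta$ are $D^{o(1)}$. Lower bounds on samples therefore become lower bounds on all encodings. When $D$ exceeds a fixed power of the other parameters and the error $\epsilon$ is below a fixed constant, the smallest program for an emulator with $d\ge2$ has $\Theta(d^2\epsilon^{-1/2}\log D)$ qubits. Under the same conditions, the smallest program for $e^{-i\rho t}$ with $t\ge\pi$ has $\Theta(t^2\epsilon^{-1}\log D)$ qubits. For deciding membership in a subspace we find the sharp size $(1+o(1))\,d^2(1/\epsilon-1)\log D$, when $1/\epsilon\ge3$ is an integer and $d/\epsilon=D^{o(1)}$.

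## I. Introduction

A program is a state that tells a fixed device which operation to perform [5]. Samples are a special kind of program, made by applying an operation a few times and keeping the outputs. The universal quantum emulator [1] and density matrix exponentiation [2] show that such programs can be very short. An operation involving $d$ directions in $\mathbb C^D$ has about $dD$ parameters, yet $\mathrm{poly}(d)$ samples of $\log D$ qubits each are enough to perform it.

Both algorithms use samples because nothing else is available to them. Suppose instead that the programmer has a complete classical description and unlimited computing time. She might then use hashes, sketches or partially compressed states. Bounds on sample complexity, such as those of [3, 4], do not restrict her.

In this paper we show that this freedom gains nothing, to leading order, when $D$ is large. The result covers every task that is independent of the basis of $\mathbb C^D$ and can be checked with few queries. For these tasks, a program of $m$ qubits can be replaced by about $m/\log D$ samples. For fixed $d$ and a fixed number of queries, the best success probability is asymptotically a step function of $m/\log D$, with jumps only at integers.

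We use this to find the optimal program size, in high dimension, for the three operations treated in [1]: emulation, projective measurement and density matrix exponentiation. Ref. [1] gives the separate lower bounds $\Omega(d)$ and $\Omega(\log D)$ on the number of gates of an emulator. We obtain $\Omega(d^2\log D)$, even when the program is prepared with full knowledge of the unitary. This bound is tight at small constant error.

Earlier work on arbitrary programs concerns general unitaries [6, 7], smooth families of unitaries [8] and reflections [9]. Its sharp results are for $\epsilon\to0$ at fixed dimension, where classical programs turn out to be optimal to leading order [8]. Yoshida, Miyazaki and Murao [10] store an isometry using $\Theta(d^2/\sqrt\epsilon)$ queries and leave its optimal program size open. Theorem 3 determines that size, up to a constant factor, for $D\ge\mathrm{poly}(d/\epsilon)$.

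The closest general technique is presampling in cryptography, which bounds the power of advice about a random oracle [11–14]. From that literature we borrow the replacement of advice by the maximally mixed state [15], and the use of a polynomial in the acceptance operator [13]. Presampling typically trades $m$ qubits for at least about $mk$ postselected queries. Our reduction uses about $m/\log D$ samples, needs no postselection, and has the optimal leading coefficient.

The gain comes from an asymmetry between an isometry and its adjoint. A circuit can easily acquire a dependence on the entries of $V$, whereas each degree of dependence on their complex conjugates costs an amplitude of about $D^{-1/2}$. A density operator is Hermitian, so for it the two kinds of dependence are equally expensive. Each degree of a program therefore costs $\log D$ qubits.

## II. Preliminaries

Throughout, $V:\mathbb C^d\to\mathbb C^D$ is an isometry, averages over $V$ use the Haar measure, and logarithms are to base 2. The error of a channel is half its diamond distance from the target.

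### A. Tests

The reflection associated with $V$ is the Hermitian unitary
$$
R_V=\begin{pmatrix}0&V^\dagger\\ V&I-VV^\dagger\end{pmatrix}\quad\text{on }\mathbb C^d\oplus\mathbb C^D .
$$
Queries to $R_V$ allow one to apply $V$, to undo it, and to measure $VV^\dagger$.

A *$k$-query test* exchanges finite-dimensional registers with a device, in any number of rounds, and then accepts or rejects. It makes at most $k$ controlled queries to $R_V$ and has no other dependence on $V$. The device depends on $V$ only through a program $\rho_V$ on $\mathbb C^M$. After purifying both parties, the acceptance probability is $\mathrm{Tr}\,\rho_VH(V)$, where
$$
H(V)=A^\dagger A,\qquad A=X_k\tilde R\,X_{k-1}\cdots\tilde R\,X_0,\qquad \tilde R=I\oplus(R_V\otimes I), \tag{1}
$$
and the $X_j$ are contractions independent of $V$.

The test is *covariant* if two conditions hold. First, each message register carries a unitary representation of $\mathrm U(D)$. Second, the test for $uV$ behaves as the test for $V$ with $u$ applied to every message it sends and $u^\dagger$ to every message it receives. The test is *phase invariant* if it behaves identically for $V$ and $e^{i\varphi}V$.

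### B. Programs and samples

A measurable family $\rho_V$ has *size* $m$, a positive integer, if
$$
\rho_V\le 2^m\,I/M\quad\text{for all }V. \tag{2}
$$
Every program of $m$ qubits has size $m$. So does the receiver's state after a message of $m$ classical bits, when the two parties share any number of EPR pairs. Our lower bounds hold for this general notion, and our upper bounds use ordinary qubits.

A *sample program of order $n$* is a state
$$
|\chi_V\rangle=\bigoplus_{j=0}^n(V^{\otimes j}\otimes I)|\chi_j\rangle , \tag{3}
$$
where the vectors $|\chi_j\rangle$ do not depend on $V$ and may involve an ancilla. It is prepared by $n$ parallel controlled uses of $V$. Its entries are polynomials of degree at most $n$ in the entries of $V$. It therefore fits in a fixed space of dimension
$$
\binom{dD+n}{n}\le(dD+1)^n . \tag{4}
$$

**Notation.** For a partition $\lambda$, let $Q^D_\lambda$ be the corresponding irreducible representation of $\mathrm U(D)$, and put $d_\lambda=\dim Q_\lambda^d$. The isometry $Q^d_\lambda\to Q^D_\lambda$ induced by $V^{\otimes|\lambda|}$ is written $V_\lambda$.

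## III. Replacing a program by samples

**Theorem 1.** *Let $k,m\ge1$ and $n\ge0$ be integers, let $0<\delta\le1$, and put $\Lambda=\lceil20kdm/\delta\rceil$. Assume that*
$$
(n+1)(\log D-24\log\Lambda)\ge m . \tag{5}
$$
*Suppose a device with a program of size $m$ passes a covariant $k$-query test with average probability $s$. Then some device with a sample program of order $n$ passes it with probability at least $s-\delta$, for every $V$. If the test is phase invariant, a single term in Eq. (3) suffices.*

The proof is in Appendix A. For $d=1$ and a phase-invariant test, the new program is simply at most $n$ copies of the unknown state.

**Corollary 2.** *Consider covariant $k$-query tests.*

*(a) Let $n\ge1$. Suppose no sample program of order $n-1$ reaches average success $s-\delta$. Then every program reaching average success $s$ has size*
$$
m\ge n\,\big(\log D-24\log\lceil 20kdn\log D/\delta\rceil\big).
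$$

*(b) Fix $k$, $d$ and a non-integer $\alpha>0$. There is $\gamma>0$ such that, for all large $D$, the optimal average success with $\lfloor\alpha\log D\rfloor$ qubits is within $D^{-\gamma}$ of the optimum over sample programs of order $\lfloor\alpha\rfloor$.*

*Proof.* (a) If the bound fails, then $m\le n\log D$ and Eq. (5) holds with $n-1$ in place of $n$. Theorem 1 gives a contradiction.

(b) Put $n=\lfloor\alpha\rfloor$ and $\delta=D^{-\gamma}$, with $24\gamma<1-\alpha/(n+1)$. Then Eq. (5) holds for large $D$. Conversely, by Eq. (4), a sample program of order $n$ fits in $\lfloor\alpha\log D\rfloor$ qubits for large $D$. ∎

We add four comments.

- **One replacement serves all tests.** For fixed message registers, a single device with a sample program of order $n$ reproduces the average acceptance probability of every covariant $k$-query test to within $\delta$ (Appendix A.6).
- **Unentangled samples suffice at polynomial cost.** For a phase-invariant test, the $j\le n$ uses of $V$ can themselves be emulated by the circuit of [1]. This takes $\mathrm{poly}(d,n,1/\delta)$ copies of the states $V|1\rangle$ and $V(|1\rangle+|i\rangle)/\sqrt2$, for $2\le i\le d$.
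- **Covariance alone is not enough.** Preparing the complex conjugate of a state is a covariant task, solved by $\log D$ qubits. From $n$ copies, the average squared fidelity is at most $\dim\mathrm{Sym}^n/\dim\mathrm{Sym}^{n+1}=(n+1)/(n+D)$.
- **The theorem concerns memory.** It does not assert that the new device has a small circuit.

### A. How it works: Short programs have low degree

A good program lies in the part of the spectrum where $H(V)$ is large. We select that part with a polynomial filter $F=f(H(V))$. By Eq. (2), the filter retains a fraction of at least about $2^{-m}$ of the maximally mixed state.

Next we replace $V$ by a Gaussian matrix and expand $F$ in Hermite polynomials. This plays the role that recorded queries play in [16, 17]. Applying $V$ raises the degree in $V$ at full amplitude. Applying $V^\dagger$ either lowers that degree or, with amplitude about $D^{-1/2}$, raises the degree in $\bar V$. The terms of degree above $n$ in $\bar V$ thus have weight about $D^{-(n+1)}$.

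Since $F=F^\dagger$, the same bound holds for the terms of degree above $n$ in $V$. These are negligible when $2^m\ll D^{n+1}$, although the filter itself has a far higher degree. Finally, covariance turns the surviving polynomial into a physical state of the form (3).

### B. Example: Recognizing one state

A device receives either a state $|v\rangle$ known to the programmer or the maximally mixed state, and must say which. Given $n$ copies of $|v\rangle$, it can project all $n+1$ systems onto the symmetric subspace. Its two error probabilities then sum to $1/(n+1)+O(1/D)$.

Corollary 2(b) and Lemma 8 show that no other encoding improves on this. For non-integer $\alpha>1$, the least error sum with $\lfloor\alpha\log D\rfloor$ qubits tends to $1/(\lfloor\alpha\rfloor+1)$. Thus $1.99\log D$ qubits are asymptotically no more useful than one copy.

## IV. Applications

In this section $C$ is a sufficiently large absolute constant.

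### A. The size of an emulator

Let $V_{\rm in},V_{\rm out}:\mathbb C^d\to\mathbb C^D$ be isometries. An *emulator* is a fixed device that, given a program for this pair, applies $V_{\rm out}V_{\rm in}^\dagger$ to inputs in the range of $V_{\rm in}$.

**Theorem 3.** *Let $d\ge2$, $0<\epsilon\le1/4$ and $D\ge(d/\epsilon)^C$. The least program size of an emulator with error $\epsilon$ is*
$$
\Theta\big(d^2\epsilon^{-1/2}\log D\big).
$$
*The lower bound holds even if $V_{\rm in}$ is fixed and only the average entanglement fidelity is required to be at least $1-\epsilon$.*

The proof is in Appendix B. By comparison, a classical table of $d$ input-output pairs has $2d\log D$ bits. Preserving superpositions of the entries costs an extra factor of order $d$, under any encoding.

A fixed circuit of $g$ two-qubit gates that transforms the input register in place touches at most $2g$ program qubits. Theorem 3 therefore gives $g=\Omega(d^2\epsilon^{-1/2}\log D)$.

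The circuit of [1] meets this bound at small constant error, if the samples are those in the second comment above. Each of its erasing rounds then succeeds with probability $1/(d-1)$. It needs $O(d)$ rounds, hence $O(d^2)$ samples and $O(d^2\log D)$ gates.

### B. Projective measurements

A *membership filter* is programmed with a $d$-dimensional subspace. It should accept vectors in the subspace and reject vectors orthogonal to it. Its error is the sum of its two worst-case error probabilities.

**Theorem 4.** *Let $1/\epsilon\ge3$ be an integer, and let $D\to\infty$ with $d/\epsilon=D^{o(1)}$. The least program size of a membership filter with error $\epsilon$ is*
$$
(1+o(1))\,d^2(1/\epsilon-1)\log D .
$$

### C. Density matrix exponentiation

**Theorem 5.** *Let $t\ge\pi$, $0<\epsilon\le1/8$ and $D\ge(t/\epsilon)^C$. Consider devices that implement $e^{-i\rho t}$ with error $\epsilon$, for every density operator $\rho$ on $\mathbb C^D$. Their least program size is $\Theta(t^2\epsilon^{-1}\log D)$.*

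Both theorems are proved in Appendix C. Kimmel et al. [3] showed that the method of [2] is optimal among methods that use copies of $\rho$. Theorem 5 extends this, in high dimension, to every way of encoding $\rho$.

## V. Future directions

Theorem 1 shows that, for covariant few-query tasks in high dimension, samples used as reference frames are asymptotically the most economical programs. Three questions remain open.

1. What replaces the theorem when $D$ is comparable to $d$? The exponent 24 is not optimized, but our method needs a polynomial separation.
2. Does the theorem hold with an arbitrary fixed state in place of $I/M$ in Eq. (2)? Our use of Hermiticity relies on the trace.
3. If the original device has a small circuit, can the new device be given one too?

---

# Supplementary Material

## Appendix A: The reduction (Proof of Theorem 1)

### 1. Preliminaries

Put
$$
\eta=1/\Lambda,\qquad p=\Lambda^3,\qquad L=12kp,\qquad \xi=\Lambda^2/\sqrt D .
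$$
We have $\Lambda\ge20kdm$, and Eq. (5) gives $D>\Lambda^{24}$. Hence $dL/D\le\xi^2$ and $\xi\le\eta^{10}$.

Define $H(Z,Z')$ by replacing each of the $2k$ occurrences of $R_V$ in $A^\dagger A$ with
$$
R(Z,Z')=\begin{pmatrix}0&Z'\\ Z&I-ZZ'\end{pmatrix}.
$$
The operators $Z,Z'$ may act on an extra tensor factor, on which the $X_j$ act trivially. For a matrix $G$ we write $H(G)=H(G,G^\dagger)$. This is positive semidefinite, and it has degree at most $4k$ in the entries of $G$ and $\bar G$.

**Lemma 6.** *If $\|Z\|\le1$, then $0\le H(Z,Z^\dagger)\le I$. If also $\|Z_1-Z\|\le r$ and $\|Z_2-Z^\dagger\|\le r$, with $r\le1/(100k)$, then*
$$
\|H(Z_1,Z_2)-H(Z,Z^\dagger)\|\le10kr .
$$

*Proof.* We have $R(Z,Z^\dagger)=I-BB^\dagger$ with $B=\binom{I}{-Z}$ and $\|B\|^2\le2$. So it is a Hermitian contraction, which gives the first claim. Next, $\|R(Z_1,Z_2)-R(Z,Z^\dagger)\|\le3r+r^2\le4r$. The two products therefore differ by at most $(1+4r)^{2k}-1\le10kr$. ∎

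From now on, $G$ is a $D\times d$ matrix of independent complex Gaussians of variance $1/D$. In the polar decomposition $G=VS$, the isometry $V$ is Haar distributed and independent of $S$. Put $Y=\|H(G)-H(V)\|$.

**Lemma 7.** *Every vector-valued polynomial $g$ of degree at most $L$ in $G,\bar G$ satisfies $\mathbb E\,Y|g|^2\le\eta^6\,\mathbb E|g|^2$.*

*Proof.* We use Gaussian hypercontractivity [18]: a polynomial $h$ of degree at most $\ell$ satisfies $\|h\|_q\le(q-1)^{\ell/2}\|h\|_2$ for $q\ge2$. Minkowski's inequality extends this to vector-valued $h$.

Let $\Delta$ be the Hilbert–Schmidt norm of $G^\dagger G-I$. Then $\mathbb E\Delta^2=d^2/D$, so $\|\Delta\|_q\le qd/\sqrt D$. Both $\|G-V\|$ and $\|GG^\dagger-VV^\dagger\|$ are at most $\Delta$, so $Y\le(1+2\Delta)^{2k}-1$. Expanding the power gives
$$
\|Y\|_{L+1}\le\Big(1+\frac{4k(L+1)d}{\sqrt D}\Big)^{2k}-1\le\frac{16k^2d(L+1)}{\sqrt D}\le0.03\,\eta^6 .
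$$
By Hölder's inequality,
$$
\mathbb E\,Y|g|^2\le\|Y\|_{L+1}\|g\|_{2+2/L}^2\le e^2\,\|Y\|_{L+1}\|g\|_2^2 .\qquad\blacksquare
$$

### 2. The filter

Measure $H(V)$ in the state $\rho_V$, with $V$ random. The outcome lies in $[0,1]$ and has mean $s$, so it is at least $s-\eta$ with probability at least $\eta$. By the pigeonhole principle there is $\theta\in[0,1]$, with $\theta\ge s-\eta$, such that the outcome is within $\eta^2$ of $\theta$ with probability at least $\eta^3$. Let $E_V$ be the spectral projector of $H(V)$ for this interval.

Define
$$
f(x)=\big(1-(x-\theta)^2\big)^p,\qquad F(G)=f(H(G)).
$$
Then $F$ is Hermitian and has degree at most $8kp$. For matrix-valued functions we use the inner product $\langle F_1,F_2\rangle=M^{-1}\mathbb E\,\mathrm{Tr}\,F_1^\dagger F_2$.

Lemma 7 with $g=1$ gives $\Pr(Y>\eta^2)\le\eta^4$. Together with Eq. (2), this yields
$$
M^{-1}\,\mathbb E\big[\mathbf 1_{Y\le\eta^2}\mathrm{Tr}E_V\big]\ge2^{-m}(\eta^3-\eta^4)\ge 2^{-m}\eta^3/2 .
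$$
When $Y\le\eta^2$, Weyl's inequality shows that $H(G)$ has at least $\mathrm{Tr}E_V$ eigenvalues within $2\eta^2$ of $\theta$. At each of them, $f^2\ge1-8p\eta^4\ge1/2$. Therefore
$$
\|F\|^2\ge2^{-m}\eta^3/4 . \tag{A1}
$$

On $[0,\theta-\eta]$ we have $f^2\le e^{-2p\eta^2}=e^{-2\Lambda}$. So $xf(x)^2\ge(\theta-\eta)f(x)^2-e^{-2\Lambda}$ for every $x\ge0$. Since $\Lambda\ge20m$, Eq. (A1) gives $e^{-2\Lambda}\le\eta\|F\|^2$. We conclude that
$$
\langle F,H(G)F\rangle\ge(s-3\eta)\|F\|^2 . \tag{A2}
$$

### 3. The filter has low degree

Write $z_{xi}=\sqrt D\,G_{xi}$. On the Gaussian $L^2$ space, $a_{xi}=\partial/\partial z_{xi}$ and $b_{xi}=\partial/\partial\bar z_{xi}$ are independent bosonic annihilation operators. Their vacuum is the constant function $1$. Let $N_a$ and $N_b$ be the two total number operators. We use three standard facts.

- Multiplication by $z_{xi}$ is the operator $a^\dagger_{xi}+b_{xi}$.
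- The vectors with $N_a=j$ and $N_b=0$ are the homogeneous holomorphic polynomials of degree $j$.
- Complex conjugation exchanges $N_a$ and $N_b$.

Compress all operators to the subspace $N_a\le L$, $N_b\le L$. This subspace is a tensor product $\mathcal F_a\otimes\mathcal F_b$. Multiplication by $G$ becomes $\hat G=G_++G_-$, where $G_+$ and $G_-$ are the compressions of
$$
D^{-1/2}\sum_{x,i}|x\rangle\langle i|\otimes a_{xi}^\dagger\qquad\text{and}\qquad D^{-1/2}\sum_{x,i}|x\rangle\langle i|\otimes b_{xi}.
$$
The compression has no effect on a calculation in which the total degree stays at most $L$.

Before compression,
$$
G_+^\dagger G_+=I+\frac1D\sum_{x,i,j}|i\rangle\langle j|\otimes a_{xj}^\dagger a_{xi},\qquad
G_-^\dagger G_-=\frac1D\sum_{x,i,j}|i\rangle\langle j|\otimes b_{xi}^\dagger b_{xj}.
$$
On $r$ bosons, the first sum consists of $r$ swap operators. The second consists of $r$ copies of $\sum_{ij}|ii\rangle\langle jj|$, each of norm $d$. Hence
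$$
\|G_+\|\le1+\xi,\qquad\|G_-\|\le\xi .
$$

Put $Z=G_+/(1+\xi)$ and $H_0=H(Z,Z^\dagger)$. Then $0\le H_0\le I$, and $H_0$ acts trivially on $\mathcal F_b$.

We now conjugate by an exponential weight, as in the method of Combes and Thomas [19]. For $\tau\ge1$,
$$
H_\tau:=\tau^{N_b}H(\hat G,\hat G^\dagger)\,\tau^{-N_b}=H\big(G_++\tau^{-1}G_-,\;G_+^\dagger+\tau G_-^\dagger\big).
$$
Lemma 6 with $r=2\tau\xi$ gives
$$
\|H_\tau-H_0\|\le20k\tau\xi\qquad\text{whenever }2\tau\xi\le1/(100k). \tag{A3}
$$

Take $\tau=1/(100kp\xi)$, which satisfies $\tau^2\ge D/\Lambda^{14}>1$. Then $\|H_\tau-H_0\|\le1/(5p)$. Both $H_0-\theta$ and $I-(H_0-\theta)^2$ are contractions, so
$$
\|f(H_\tau)\|\le\Big(1+\frac3{5p}\Big)^p\le2 .
$$
For each unit vector $e\in\mathbb C^M$ we have $\tau^{N_b}Fe=f(H_\tau)(e\otimes1)$. Averaging over an orthonormal basis gives $\|\tau^{N_b}F\|\le2$. By Eq. (5), the part of $F$ with $N_b>n$ has squared norm at most
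$$
4\tau^{-2(n+1)}\le4(\Lambda^{14}/D)^{n+1}\le4\cdot2^{-m}\eta^{10}.
$$

The entries of $F$ satisfy $F_{xy}=\overline{F_{yx}}$, and conjugation exchanges $N_a$ with $N_b$. The part of $F$ with $N_a>n$ therefore has exactly the same norm.

Let $\Pi$ project onto $N_a\le\min(n,8kp)$. Since $F$ has degree at most $8kp$, Eq. (A1) gives
$$
\|(I-\Pi)F\|^2\le16\eta^7\|F\|^2\le\eta^2\|F\|^2 . \tag{A4}
$$

### 4. Passing to a holomorphic polynomial

The function $H(G)F$ has degree at most $L$. So Eq. (A2), and Eq. (A3) with $\tau=1$, give
$$
\langle F,H_0F\rangle\ge(s-4\eta)\|F\|^2 .
$$
By Eq. (A4), $\|H_0^{1/2}F\|\le(\|H_0^{1/2}\Pi\|+\eta)\|F\|$. It follows that $\|\Pi H_0\Pi\|\ge s-7\eta$.

Both $\Pi$ and $H_0$ act only on $\mathbb C^M\otimes\mathcal F_a$. Choose a unit vector in the range of $\Pi$ that attains this norm, and tensor it with the vacuum of $\mathcal F_b$. The result is a $\mathbb C^M$-valued holomorphic polynomial $g_0$ of degree at most $\min(n,8kp)$, with $\mathbb E|g_0|^2=1$.

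Applying Eq. (A3) with $\tau=1$ again, and then Lemma 7, gives
$$
\mathbb E\,\langle g_0(VS)|H(V)|g_0(VS)\rangle\ge s-9\eta .
$$
Since $S$ and $V$ are independent, we may fix a suitable value of $S$ and normalize. We obtain a holomorphic polynomial $g(V)$ of degree at most $n$ with
$$
\mathbb E_V|g(V)|^2=1,\qquad\mathbb E_V\langle g(V)|H(V)|g(V)\rangle\ge s-9\eta\ge s-\delta/2 . \tag{A5}
$$

If the test is phase invariant, both averages split into sums over the homogeneous components of $g$. In that case we may take $g$ homogeneous.

### 5. From a polynomial to a physical program

Let $|V\rangle\!\rangle=\sum_iV|i\rangle\otimes|i\rangle$ and
$$
|\Gamma_V\rangle=\bigoplus_{j\le n}|V\rangle\!\rangle^{\otimes j}\in\bigoplus_{j\le n}\mathrm{Sym}^j(\mathbb C^D\otimes\mathbb C^d).
$$
Then $g(V)=J|\Gamma_V\rangle$ for some linear map $J$. The group $\mathrm U(D)$ acts on this space by a representation $\pi$ with $\pi(u)|\Gamma_V\rangle=|\Gamma_{uV}\rangle$. Define
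$$
K=\int\pi(u)J^\dagger J\pi(u)^\dagger\,du,\qquad|\chi_V\rangle=K^{1/2}|\Gamma_V\rangle .
$$
For every $V$ we have $\langle\chi_V|\chi_V\rangle=\int|g(u^\dagger V)|^2du=1$.

This state is a sample program of order $n$. Indeed, Schur–Weyl duality identifies the space above with $\bigoplus_\lambda Q_\lambda^D\otimes Q_\lambda^d$, summed over partitions with at most $n$ boxes and at most $d$ rows. In this decomposition $|\Gamma_V\rangle=\bigoplus_\lambda(V_\lambda\otimes I)|\gamma_\lambda\rangle$ for fixed vectors $\gamma_\lambda$. The representations $Q_\lambda^D$ are inequivalent and $K$ commutes with $\pi$, so $K^{1/2}=\bigoplus_\lambda I\otimes B_\lambda$. Thus
$$
|\chi_V\rangle=\bigoplus_\lambda(V_\lambda\otimes B_\lambda)|\gamma_\lambda\rangle ,
$$
which has the form (3). If $g$ is homogeneous, only one value of $j$ occurs.

The new device first applies the instrument with Kraus operators $J\pi(u)^\dagger K^{-1/2}$, relative to the measure $du$. This instrument is trace preserving on the support of $K$. Since $J\pi(u)^\dagger$ vanishes on $\ker K$, outcome $u$ leaves the unnormalized state $g(u^\dagger V)$.

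It then runs the original device with this state as its program, applying $u^\dagger$ to incoming messages and $u$ to outgoing ones. By covariance, it is accepted with probability
$$
\int\langle g(u^\dagger V)|H(u^\dagger V)|g(u^\dagger V)\rangle\,du .
$$
By Eq. (A5), this is at least $s-\delta/2$ for every $V$. This proves Theorem 1. ∎

### 6. One replacement for all tests

Fix the message registers. Covariant $k$-query tests are closed under random mixing, and so are devices with sample programs of order $n$. The behavior of such a device is a bounded polynomial in $V,\bar V$ of degree at most $2n$. These behaviors therefore have compact closure in a finite-dimensional space.

Take as payoff the average acceptance probability of the new device minus that of the original. It is affine in the test and in the new device. For each test, some device has payoff at least $-\delta/2$. By the minimax theorem, one point of the closure achieves this for all tests, and a nearby actual device achieves $-\delta$. Exchanging acceptance with rejection gives the matching upper bound $\delta$.

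## Appendix B: Emulators (Proof of Theorem 3)

### 1. Lower bound

Fix $V_{\rm in}$ and put $V=V_{\rm out}$. The test sends half of a maximally entangled state of $\mathbb C^d\otimes\mathbb C^d$, applies $R_V$ to the reply, and accepts if it finds the original state. This is a covariant one-query test, and its acceptance probability is the entanglement fidelity.

We show that a sample program of order $n$ with average success $s\ge1/2$ satisfies
$$
1-s\ge c\,d^4/n^2 \tag{B1}
$$
for an absolute constant $c>0$. This scaling is known for unitary estimation [20], and the quadratic form (B2) below is due to Bisio et al. [4]. We give a proof that is uniform in $d$ and $n$.

Write $V=V_0u$ with $u\in\mathrm U(d)$, and fix $V_0$ so that the average over $u$ is at least $s$. Then
$$
s\le\frac1{d^2}\int\Big\|\sum_{i,j}\bar u_{ij}X_{ij}\,\chi_u\Big\|^2du .
$$
Here $(X_{ij})$ is a contraction, obtained by composing the Stinespring isometry of the device with the fixed maps induced by $V_0$.

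Decompose $u\mapsto\chi_u$ by the Peter–Weyl theorem, and let $c_\lambda$ be the $L^2$ norm of its $\lambda$ component. Then $\sum_\lambda c_\lambda^2=1$, and $c$ is supported on partitions with $|\lambda|\le n$. Extend $c$ by zero to $\mathbb Z^d$.

Multiplication by $\sum\bar u_{ij}X_{ij}$ maps the component $\lambda$ to the components $\mu=\lambda-e_l$. The corresponding block is
$$
\sqrt{d_\lambda/d_\mu}\,\sum_{i,j}X_{ij}\otimes\overline{B^i}\otimes B^j ,
$$
where the Clebsch–Gordan maps $B^i:Q_\lambda^d\to Q_\mu^d$ satisfy $\sum_iB^iB^{i\dagger}=I$ and $\sum_jB^{j\dagger}B^j=(d_\mu/d_\lambda)I$. The sum factors as a row of norm 1, the contraction $X$, and a column of norm $\sqrt{d_\mu/d_\lambda}$. The block therefore has norm at most 1, and
$$
s\le\frac1{d^2}\sum_\mu\Big(\sum_ic_{\mu+e_i}\Big)^2, \tag{B2}
$$
where $\mu$ runs over nonincreasing integer vectors.

*A first bound on $n$.* Each $\lambda$ has at most $1+\sqrt{2n}$ distinct entries, and each contributing $\mu$ has at most one more. These counts bound the number of neighbors of $\lambda$ and of $\mu$ in (B2). The Cauchy–Schwarz inequality gives $s\le(2+\sqrt{2n})^2/d^2$. For $n=0$, Eq. (B2) gives $s\le1/d^2\le 1/4$. Hence $n\ge1$, and then $n\ge d^2/24$.

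*The dependence on the error.* Extending the sum in (B2) to all of $\mathbb Z^d$ gives
$$
d^2(1-s)\ge\sum_{i<j}\sum_\lambda(c_{\lambda+e_i-e_j}-c_\lambda)^2 .
$$
For $i<d$, put $x_i=\lambda_i-\lambda_{i+1}+1$. A step in the direction $e_i-e_j$, with $j\ne i$, raises $x_i$ by 1 or 2. Also, $c$ vanishes where $x_i\le0$.

Hardy's inequality states that $\sum_{r\ge1}(y_r-y_{r-1})^2\ge\frac14\sum_{r\ge1}y_r^2/r^2$ when $y_0=0$. Apply it along every line in each of these directions. Each unordered pair $\{i,j\}$ is used at most twice, so
$$
d^2(1-s)\ge\frac{d-1}8\sum_\lambda c_\lambda^2\sum_{i<d}x_i^{-2}.
$$
On the support of $c$ we have $\sum_{i<d}i\,x_i\le n+d^2/2\le13n$. By Hölder's inequality,
$$
\sum_{i<d}x_i^{-2}\ge\frac{\big(\sum_{i<d}i^{2/3}\big)^3}{(13n)^2}\ge\frac{27(d-1)^5}{125\,(13n)^2}.
$$
Since $d-1\ge d/2$, this proves (B1).

Success $1-2\epsilon$ thus requires order $\Omega(d^2/\sqrt\epsilon)$. Now apply Corollary 2(a) with $k=1$ and $\delta=\epsilon$. For $D\ge(d/\epsilon)^C$, the factor in parentheses there is at least $\frac12\log D$.

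### 2. Upper bound

The construction is a form of the coherent erasing of [1]. It uses sine amplitudes as in [7], and is related to the storage and inversion protocols for isometries in [10, 21].

Put $w=\lceil\pi\sqrt{2/\epsilon}\,\rceil$. Let $\mathcal Y$ be the set of partitions with $\lambda_i=(d-i)w+y_i$ and $1\le y_i\le w-1$, for $i=1,\dots,d$. Define
$$
c_\lambda=\prod_{i=1}^d\sqrt{\frac2w}\,\sin\frac{\pi y_i}w,\qquad
|P_V\rangle=\bigoplus_{\lambda\in\mathcal Y}\frac{c_\lambda}{\sqrt{d_\lambda}}V_\lambda .
$$
This is a unit vector in $\mathcal P=\bigoplus_{\lambda\in\mathcal Y}\mathrm{Hom}(Q_\lambda^d,Q_\lambda^D)$, with the Hilbert–Schmidt inner product. It is a sample program of order at most $wd(d+1)/2$.

For $\mu=\lambda+e_i$, let $C^D_{\mu\lambda}:Q^D_\lambda\otimes\mathbb C^D\to Q_\mu^D$ be the Clebsch–Gordan coisometry. We define these maps through Schur–Weyl duality, so that
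$$
V_\mu^\dagger C^D_{\mu\lambda}=C^d_{\mu\lambda}(V_\lambda^\dagger\otimes V^\dagger).
$$
Write $C_{\mu\lambda}^{(j)}=C^d_{\mu\lambda}(\,\cdot\otimes|j\rangle)$. Schur's lemma gives
$$
\sum_jC^{(j)\dagger}_{\mu\lambda}C^{(j)}_{\mu\lambda'}=\delta_{\lambda\lambda'}\frac{d_\mu}{d_\lambda}I,\qquad
\mathrm{Tr}\,C^{(i)}_{\mu\lambda}C^{(j)\dagger}_{\mu\lambda}=\delta_{ij}\frac{d_\mu}d .
$$

Define $T:\mathcal P\otimes\mathbb C^D\to\mathcal P\otimes\mathbb C^d$ as follows. An input is a family of maps $W_\lambda:Q_\lambda^d\to Q_\lambda^D\otimes\mathbb C^D$. Its image is
$$
\sum_j\Big(\bigoplus_{\mu\in\mathcal Y}\ \sum_{\lambda}\sqrt{\frac{d_\lambda}{d_\mu}}\;C^D_{\mu\lambda}W_\lambda\,C^{(j)\dagger}_{\mu\lambda}\Big)\otimes|j\rangle ,
$$
where $\lambda$ runs over the elements of $\mathcal Y$ of the form $\mu-e_i$.

By the first Schur identity, the image has squared norm $\sum_{\mu,\lambda}\|C_{\mu\lambda}^DW_\lambda\|_2^2\le\sum_\lambda\|W_\lambda\|_2^2$. So $T$ is a contraction. The second identity gives
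$$
(\langle P_V|\otimes I)\,T\,(|P_V\rangle\otimes I)=\kappa V^\dagger,\qquad
\kappa=\frac1d\sum_{i,\lambda}c_\lambda c_{\lambda+e_i}=\cos\frac\pi w .
$$

The program is $|P_{V_{\rm in}}\rangle|P_{V_{\rm out}}\rangle$. Complete each of $T$ and $T^\dagger$ to a channel. The device applies the first channel to the first program and the input, which moves the input into $\mathbb C^d$. It applies the second channel to the second program and this register, and discards both programs.

One Kraus operator of the resulting channel is $\kappa^2V_{\rm out}V_{\rm in}^\dagger$. On the input subspace, the channel is therefore a mixture in which the ideal channel has weight $\kappa^4$. Its error is at most $1-\kappa^4\le2\pi^2/w^2\le\epsilon$. By Eq. (4), the program fits in $\lceil wd(d+1)\log(dD+1)\rceil$ qubits. ∎

## Appendix C: Measurements and exponentiation (Proofs of Theorems 4 and 5)

### 1. A bound for samples

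The *membership test* sends $VV^\dagger/d$ or $I/D$ with equal probability, and accepts if the device says which was sent. It is covariant and uses one query. Its success probability is $1-e/2$, where $e$ is the sum of the two average error probabilities.

**Lemma 8.** *Let $D>d$. With a sample program of order $n$,*
$$
e\ge\min\Big\{\frac12,\ \frac{d^2}{d^2+n}\Big\}.
$$

*Proof.* Average over $V\mapsto Vu$ with $u\in\mathrm U(d)$. This fixes both test states. It turns the program into $\bigoplus_\lambda(V_\lambda V_\lambda^\dagger/d_\lambda)\otimes\sigma_\lambda$, with $\sigma_\lambda$ independent of $V$. It therefore suffices to treat a single $\lambda$, with $|\lambda|\le n$ and at most $d$ rows.

Now average over $\mathrm U(D)$. Both joint states become multiples of the identity on each summand of $Q_\lambda^D\otimes\mathbb C^D=\bigoplus_\mu Q_\mu^D$. The weights of the summand $\mu$ are $d_\mu/(d\,d_\lambda)$ and $\dim Q^D_\mu/(D\dim Q^D_\lambda)$. By the hook-content formula, these equal
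$$
q_\mu(1+z_\mu/d)\qquad\text{and}\qquad q_\mu(1+z_\mu/D). \tag{C1}
$$
Here $z_\mu\ge-d$ is the content of the added box, and $q_\mu=f^\mu/((|\lambda|+1)f^\lambda)$, where $f^\lambda$ counts standard tableaux. The distribution $q$ is Kerov's transition measure. Under it, $z$ has mean 0 and variance $|\lambda|$ [22].

Put $x=1+z/d\ge0$. The number $1+z/D$ lies between 1 and $x$, so $e\ge\mathbb E_q\min(1,x)$. For $a\ge2$ we have $\min(1,x)\ge2x/a-x^2/a^2$. Take $a=\max(2,1+n/d^2)$. Since $\mathbb E_qx=1$ and $\mathbb E_qx^2\le a$, we obtain $e\ge1/a$. ∎

### 2. Proof of Theorem 4

A filter with error $\epsilon$ has $e\le\epsilon+d/D$. Put $\delta=\epsilon/\log D$ and
$$
\epsilon'=\epsilon+d/D+2\delta=(1+o(1))\,\epsilon .
$$
For large $D$ we have $\epsilon'<1/2$. By Lemma 8, a sample program with $e\le\epsilon'$ has order at least $d^2(1/\epsilon'-1)$. Corollary 2(a) gives the lower bound.

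For the upper bound, let $\lambda$ have $d$ rows of length $r=d(1/\epsilon-1)$. Then $d_\lambda=1$, and the program $V_\lambda$ consists of $r$ copies of the Slater determinant of the subspace. It occupies at most $\lceil rd\log D\rceil$ qubits.

The two addable boxes have contents $r$ and $-d$. Since the mean content is zero, the first has $q=d/(r+d)=\epsilon$. The device accepts on the corresponding summand. By symmetry, its acceptance operator on the input is $\beta_1VV^\dagger+\beta_0(I-VV^\dagger)$. Eq. (C1) gives $\beta_1=1$ and $\beta_0=\epsilon$. ∎

### 3. Proof of Theorem 5

The upper bound holds because $O(t^2/\epsilon)$ copies of $\rho$ suffice [2, 3].

For the lower bound, put $d=\lfloor t/\pi\rfloor$ and $D'=\lfloor(D-1)/2\rfloor$. For an isometry $V:\mathbb C^d\to\mathbb C^{D'}$, define a state on $(\mathbb C^2\otimes\mathbb C^{D'})\oplus\mathbb C\subseteq\mathbb C^D$ by
$$
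\rho=\Big(\frac\pi t\,|1\rangle\langle1|\otimes VV^\dagger\Big)\oplus\Big(1-\frac{\pi d}t\Big).
$$
On the first summand, $e^{-i\rho t}$ is the controlled reflection about the range of $V$. Prepare the control qubit in $|+\rangle$ and measure it afterwards in the basis $|\pm\rangle$. This turns the device into a membership filter in dimension $D'$ with error at most $2\epsilon$.

Take $\delta=\epsilon/4$. Then $2\epsilon+d/D'+2\delta\le3\epsilon<1/2$. By Lemma 8, a sample program with $e\le3\epsilon$ has order at least $d^2/(5\epsilon)$. Corollary 2(a) now gives
$$
m=\Omega(d^2\epsilon^{-1}\log D')=\Omega(t^2\epsilon^{-1}\log D).\qquad\blacksquare
$$
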